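# Hierarchical network effects in price competition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consumers often imitate those ranked above them, and rankings are rarely complete. Which hierarchies let two Bertrand competitors both earn a profit? We answer this in the group model of Soeiro and Pinto, for local equilibria at which consumption responds continuously to prices. When unweighted influence runs down a partial order, the slope of demand is half the Euler characteristic of the groups that split. Profitable equilibria exist, for some group sizes and brand preferences, if and only if some two-tier part of the hierarchy has more links than groups. If there is no such part, every connected part is contractible or a homotopy sphere, and neither diminishing returns nor exponential decay of influence creates such an equilibrium. The condition can be tested in polynomial time. The corresponding problem, existence of a realizable split, is NP-complete both for undirected and for acyclic unweighted networks.

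## 1 Introduction

Take two firms that post prices, and consumers who then prefer the product that other consumers buy. If only total sales matter, the bandwagon effect leaves no room for a shared market with smoothly decreasing demand. Soeiro and Pinto (2021) showed that this changes when consumers form groups that influence each other differently. The slope of demand is then determined by the network among the groups that *split* between the firms. With linear effects, they call a split *realizable* when this slope is negative. Realizable splits yield local subgame-perfect equilibria in which both firms profit (SPE+).

Which networks have one? Soeiro and Pinto rule out complete networks and stars, and exhibit an undirected network with five groups that works. Their later note (2023) settles two groups with arbitrary nonnegative weights. The difficulty in going further is that non-existence is a statement about every subset of groups.

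One goal of this work is a complete answer for *hierarchies*, where each group is influenced by itself and by all groups above it in a partial order. For a stylized example, let three groups of followers imitate two unrelated groups of trendsetters, and let all five split. Suppose a firm raises its price by $\varepsilon$. Each trendsetting group remains indifferent if a mass $\varepsilon/2$ of its members moves to that firm. Each follower group sees both movements, so it remains indifferent if a mass $\varepsilon/2$ of its members leaves. Demand falls by $\varepsilon/2$, and the slope is half of five groups minus six links.

In a taller hierarchy this count becomes an Euler characteristic, an alternating sum over chains of all lengths. One might expect every additional tier to bring new ways of escaping the Bertrand paradox. Our main theorem says that two tiers decide the matter. If any set of groups has negative Euler characteristic, then so does a two-tier set made of two cycles joined together. With suitable group sizes and an arbitrarily small quality gap, that set supports an SPE+. If there is no such set, no SPE+ with continuous demand response exists, whatever the sizes and brand preferences. This non-existence extends to a class of weighted and nonlinear effects.

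A second goal is to explain why the undirected case has resisted classification. For hierarchies our theorem gives a polynomial-time test. For the undirected networks of Banerji and Dutta (2009), existence of a realizable split turns out to be NP-complete. It is also NP-complete for acyclic networks, so transitivity is what makes hierarchies tractable.

Some of our tools are classical. That the entries of the inverse incidence matrix of a partial order sum to its Euler characteristic is Philip Hall's theorem (see Rota, 1964), which Leinster (2008) extended to categories. Deleting redundant elements of an order is due to Stong (1966), and Tanaka (2016) combines it with Euler integration for sensor networks. In economics, Hinnosaar (2019) expresses prices through path counts in a network of price setters, and Aoyagi (2018) relates Bertrand outcomes to the buyers' network under price discrimination.

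The closest mathematical results concern graphs with no induced cycle of length divisible by three. Chudnovsky, Scott, Seymour and Spirkl (2020) proved the Kalai–Meshulam conjecture that their independence complexes have Euler characteristic between 0 and 2. Kim (2022) showed that these complexes are contractible or homotopy spheres. Applied to the incomparability graph of a hierarchy, that hypothesis forbids even three mutually unrelated groups. Price competition asks only for the lower bound on the Euler characteristic. We show that, for orders, this bound on all subsets already forces Kim's conclusion on every connected subset. For general graphs it does not: the 9-cycle satisfies the lower bound on all induced subgraphs, but its independence complex is connected with Euler characteristic 3.

Section 2 sets up the model and proves the main theorem. Section 3 discusses examples, complexity and undifferentiated products, and Section 4 concludes. We write $\equiv$ for definitions.

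## 2 Model and main theorem

Firms $a$ and $b$ have no costs and post prices $\mathbf p=(p_a,p_b)$. Let $\Delta p\equiv p_a-p_b$. Consumers form groups $\mathcal G=\{1,\dots,g\}$ of sizes $m_i>0$, with total $M$. A fraction $\sigma_i$ of group $i$ buys from $a$ and the rest from $b$, so demands are $D_a=\mathbf m\cdot\boldsymbol\sigma$ and $D_b=M-D_a$. A $C^2$ function $v_i(\boldsymbol\sigma)$ gives the advantage of $a$ over $b$, before prices, for a member of group $i$.

The *unweighted game* on a 0/1 matrix $A$ has

$$v_i(\boldsymbol\sigma)=\tau_i+\sum_l A_{il}\,m_l(2\sigma_l-1).$$

The constants $\tau_i$ are brand preferences. A common value $\tau_i=\tau$ is a quality gap, and $\boldsymbol\tau=\mathbf 0$ means no differentiation.

A *hierarchy* is a partial order $\preceq$ on $\mathcal G$, where $i\prec l$ means that $i$ follows $l$. Its matrix $Z$ has $Z_{il}=1$ if $i\preceq l$ and $Z_{il}=0$ otherwise.

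**Definition 1 (Attenuated effects).** Network effects $v$ on a hierarchy are *attenuated* if at every $\boldsymbol\sigma$ there are positive numbers $\alpha_i,\beta_i$ such that

$$\frac{\partial v_i}{\partial\sigma_l}(\boldsymbol\sigma)=\alpha_i\,Z_{il}\,\beta_l\,m_l\quad\text{for all } i,l,$$

with $\alpha_i\le\alpha_l$ and $\beta_i\ge\beta_l$ whenever $i\prec l$.

This covers three natural cases, each with arbitrary brand preferences.

- *The unweighted game on $Z$.* Take $\alpha_i=2$ and $\beta_i=1$.
- *Diminishing returns.* The benefit from firm $j$ is $\phi^j$ of the mass of its customers in the groups $l\succeq i$, where $\phi^j$ is concave with positive derivative. Then $\beta_i=1$, and $\alpha_i$ is the sum of the two marginal benefits, which is weakly smaller further down. This includes the quadratic benefit of Grilo, Shy and Thisse (2001) on its increasing range.
- *Exponential decay.* Group $l\succeq i$ influences $i$ with weight $e^{-(r_l-r_i)}$, for an order-preserving status $r$. Take $\alpha_i=2e^{r_i}$ and $\beta_i=e^{-r_i}$.

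### 2.1 Equilibrium characterization (SPE)

We follow Soeiro and Pinto (2021). The set $Q(\mathbf p)$ of second-stage Nash equilibria (NE) consists of the profiles with $v_i(\boldsymbol\sigma)\le\Delta p$ when $\sigma_i<1$, and $v_i(\boldsymbol\sigma)\ge\Delta p$ when $\sigma_i>0$. Group $i$ *splits* if $0<\sigma_i<1$. An NE is a *stable split* if some group splits and all groups that do not split have strict preferences.

An outcome $(\mathbf p^*,\boldsymbol\sigma^*)$ is a local SPE if each firm has a selection from $Q$, defined for its own nearby prices and passing through $\boldsymbol\sigma^*$, along which its price maximizes its profit. We call it a *continuous SPE+* if both profits are positive and both selections are continuous at $\mathbf p^*$. Equilibria sustained by a jump in consumption at $\mathbf p^*$ are outside our scope.

For nonempty $S\subseteq\mathcal G$, let $J_S$ be the Jacobian of $v$ restricted to $S$. When it is invertible, put

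$$K_S(\boldsymbol\sigma)\equiv\mathbf m_S^{T}J_S^{-1}\mathbf 1 .$$

This is the slope of a firm's demand in its own price when exactly the groups in $S$ adjust. For an invertible matrix $X$ write $\kappa(X)\equiv\mathbf 1^TX^{-1}\mathbf 1$. In an unweighted game $K_S=\kappa(A_S)/2$. A split with splitting set $S$ is then *realizable* if $A_S$ is invertible and $K_S<0$.

We use the linear case of Theorem 1 of Soeiro and Pinto (2021): *a realizable split that is a stable NE at the prices*

$$\psi(\boldsymbol\sigma)\equiv\frac{(D_a,D_b)}{-K_S}\tag{1}$$

*forms a continuous SPE+ with those prices.* Conversely, consider a continuous SPE+ at a stable split with $A_S$ invertible. Each demand is locally affine with slope $K_S$, so the first-order conditions force $K_S<0$ and the prices (1).

### 2.2 Results (SPE+)

Subsets of $\mathcal G$ carry the induced order. A *link* is a pair of distinct comparable groups, and connectedness and degrees refer to the graph of links. The nonempty chains of $S$ are the faces of a simplicial complex, whose topological properties we attribute to $S$. Its Euler characteristic is

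$$\chi(S)\equiv\sum_{\emptyset\ne C\subseteq S,\ C\text{ a chain}}(-1)^{|C|-1}.$$

It is additive over components, and $\chi(\emptyset)=0$.

**Lemma 1.** *Let $S$ be a nonempty set of groups in a hierarchy.*

1. *If $U$ is closed upwards in $S$ and $V$ is closed downwards in $S$, then $\mathbf 1_U^TZ_S^{-1}\mathbf 1_V=\chi(U\cap V)$. In particular, $K_S=\chi(S)/2$ in the unweighted game.*
2. *For attenuated effects, $J_S$ is invertible and*
$$K_S(\boldsymbol\sigma)=\int_0^\infty\!\!\int_0^\infty\chi\big(\{i\in S:\ s\alpha_i<1,\ t\beta_i<1\}\big)\,ds\,dt .$$
3. *If a game with attenuated effects has a continuous SPE+ at $\boldsymbol\sigma^*$, then $K_{S'}(\boldsymbol\sigma^*)<0$ for some $S'\subseteq\mathcal G$.*

Prices are therefore quantized. In the unweighted game, every continuous SPE+ at a stable split has

$$p_a+p_b=\frac{2M}{c},\qquad c=-\chi(S)\in\{1,2,3,\dots\}.\tag{2}$$

Call a set *two-tier* if it contains no chain of three groups. Its Euler characteristic is its number of groups minus its number of links.

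**Definition 2 (Double cycles).** A *double cycle* is a two-tier set with more links than groups that is minimal, under inclusion, with this property.

**Lemma 2.** *A double cycle has $\chi=-1$. Its graph consists of two cycles sharing a vertex, two disjoint cycles joined by a path, or three internally disjoint paths with common ends.*

Both lemmas are proved in Appendix A. We can now state the main result.

**Theorem 1.** *For every hierarchy, the following are equivalent.*

*(a) For some group sizes and some attenuated effects, there is a continuous SPE+.*

*(b) The unweighted game has a realizable split.*

*(c) Some connected set of groups is neither contractible nor homotopy equivalent to a sphere.*

*(d) The hierarchy contains a double cycle.*

*(e) For every $\varepsilon>0$ there are sizes with $M=1$ and a quality gap $|\tau|<\varepsilon$ for which the unweighted game has a continuous SPE+ with prices $1\pm\tau/2$.*

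The prices in (e) have the largest sum that (2) allows.

*Proof.* **(a)⇒(b).** By Lemma 1(3), some $K_S$ is negative. By Lemma 1(2), some subset of $S$ has $\chi<0$. By Lemma 1(1), splitting that subset is realizable in the unweighted game.

**(b)⇒(c).** A set with $\chi<0$ has a component with $\chi<0$. Contractible complexes and spheres have $\chi\in\{0,1,2\}$.

**(c)⇒(d).** Assume there is no double cycle, so every two-tier set has $\chi\ge0$. We show that every connected set $S$ is contractible or a homotopy sphere.

Call $x\in S$ *redundant* if the groups of $S$ strictly above $x$ have a least element, or those strictly below have a greatest element. That element is comparable with every group comparable with $x$. So the simplicial link of $x$ is a cone, and deleting $x$ preserves the homotopy type (Stong, 1966). We may thus assume that $S$ has no redundant group and that $|S|\ge2$.

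A *crown* is a two-tier set whose graph is a cycle. A *tower* is a stack of tiers of two incomparable groups each, with every tier entirely below the next. The complex of a crown is a circle. That of a tower is a join of 0-spheres, hence a sphere. It therefore suffices to prove, by induction on $|S|$, that $S$ is a crown or a tower.

Every non-maximal group $x$ lies below at least two maximal groups. Indeed, choose $x'\succeq x$ maximal among the non-maximal groups. All groups above $x'$ are maximal, and there are at least two since $x'$ is not redundant. Likewise, every non-minimal group lies above at least two minimal groups.

Let $E$ be the two-tier set of all minimal and all maximal groups of $S$. No group is both, since $S$ is connected. For $x\in S$, let $E_x$ consist of the minimal groups $\preceq x$ and the maximal groups $\succeq x$. Each $E_x$ is a connected complete bipartite graph, and $E_x$ meets $E_{x'}$ when $x\prec x'$. Hence $E$ is connected. All its degrees are at least two and it has no more links than groups, so $E$ is a cycle.

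If $S=E$, then $S$ is a crown. Otherwise let $T\equiv S\setminus E$. For each $x\in T$, the set $E_x$ contains a 4-cycle. So $E$ is that 4-cycle, and $E_x=E$. Thus $S$ consists of two groups at the bottom, $T$ above both of them, and two groups above everything else. It follows that:

- $T$ has no three mutually incomparable groups, since with the two top groups they would form a two-tier set with five groups and six links;
- $T$ has no redundant group, since that group would also be redundant in $S$;
- $|T|\ge2$, since otherwise the bottom groups would be redundant.

If $T$ is disconnected, the first property makes it a union of two mutually incomparable chains, and the second makes each chain a single group. If $T$ is connected, then by induction it is a tower or a crown. By the first property such a crown is a 4-cycle, which is a tower. In every case $T$ is a tower, and hence so is $S$.

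**(d)⇒(e).** Let $S$ be a double cycle, so $K_S=-1/2$ by Lemmas 1 and 2. Choose numbers $y_i$ from the top of the hierarchy down. For $i\in S$, choose $y_i$ so that $(Z\mathbf y)_i=0$. For $i\notin S$, choose $y_i>0$ large enough that $(Z\mathbf y)_i>0$.

Take $m_i=y_i$ outside $S$ and any $m_i>|y_i|$ on $S$. Define $\boldsymbol\sigma$ by $y_i=m_i(2\sigma_i-1)$, and put $\tau\equiv2\sum_iy_i$. Exactly the groups in $S$ split, and the others buy from $a$. The prices (1) are $M\pm\tau/2$, so $v_i(\boldsymbol\sigma)-\Delta p=(Z\mathbf y)_i$. Thus $\boldsymbol\sigma$ is a stable NE at these prices, and we have a continuous SPE+.

Finally, let the size of one group of $S$ grow while $\mathbf y$ and $\tau$ stay fixed. Dividing sizes, prices and $\tau$ by $M$ gives (e).

**(e)⇒(a).** The unweighted game has attenuated effects. ∎

## 3 Discussion and examples

Theorem 1 leaves two practical questions, parallel to those Soeiro and Pinto ask of their theorem. (i) How does one recognize the networks that have realizable splits? (ii) When is such a split an NE without any differentiation?

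### 3.1 (i) Realizable splits

#### 3.1.1 Some familiar hierarchies

**Example 1 (Social classes).** Take tiers of $n_1,\dots,n_h$ groups, where each group follows all groups in higher tiers. A chain uses at most one group per tier, so

$$\chi(\mathcal G)=1-\prod_j(1-n_j).$$

The total split is realizable exactly when $h$ is even, all $n_j\ge2$ and some $n_j\ge3$. In that case, for any sizes and no differentiation, splitting every group in half is a continuous SPE+ with both prices equal to $M/|\chi(\mathcal G)|$.

Tiers of $2$ and $c+2$ groups give the price $M/c$, so every value in (2) occurs. Five groups is the minimum, since a bipartite graph on at most four vertices has no more edges than vertices. Four tiers of three give the price $M/15$, although every two-tier subset has $\chi\ge-3$. So two tiers decide existence, while taller sets can add lower prices.

**Example 2 (Organization charts and polarized societies).** If every group has at most one immediate superior, two-tier sets are unions of stars. If society consists of two totally ranked camps, with any transitive pattern of influence between them, two-tier sets have at most four groups. Neither structure contains a double cycle. Neither has a continuous SPE+ under attenuated effects, however many groups there are.

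**Example 3 (Status thresholds).** Let $i\prec l$ when $r_l>r_i+\theta$, for a status $r$ and a threshold $\theta\ge0$. A double cycle has at least three groups in one tier, say the lower one. The lower group of highest status follows two upper groups, and then all lower groups follow those two. The other case is symmetric. Hence a realizable split exists exactly when two unrelated groups lie above, or below, three mutually unrelated groups.

**Example 4 (The assumptions matter).** Let one group follow two unrelated celebrity groups. Take $\alpha_i=2$ throughout, with $\beta=1$ for the followers and $\beta=3$ for the celebrities, which violates attenuation. Then $K_{\mathcal G}=\frac12(\frac13+\frac13-1)<0$, with no double cycle.

Next take four tiers of two groups, each following only itself and the tier immediately above. From the top down, the entries of $A^{-1}\mathbf 1$ are $1,-1,3,-5$, each twice. So $K_{\mathcal G}=-2$. The transitive closure is a tower, which has no realizable split.

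#### 3.1.2 Transitive, undirected and acyclic networks

**Theorem 2.** *Given a 0/1 matrix with unit diagonal, consider the problem of deciding whether its unweighted game has a realizable split.*

1. *For hierarchies, it can be solved in time $O(g^8)$.*
2. *For undirected networks, it is NP-complete.*
3. *For networks that are acyclic apart from their loops, it is NP-complete.*

*Proof.* Parts 2 and 3 are proved in Appendices B and C. For part 1, we claim that a realizable split exists exactly when the following holds:

> There are a connected set $C$ and two incomparable groups $x,x'\notin C$, each of which is linked to exactly two groups of $C$, those two being incomparable.

If this holds, the complex of $C\cup\{x,x'\}$ is that of $C$ with two arcs attached by their ends. It is connected with first Betti number at least two, so Theorem 1(c) applies.

Conversely, take a double cycle as described in Lemma 2. Choose $x,x'$ of degree two, one on each of its two cycles, or on two different paths of its three. They are not linked, the remainder $C$ is connected, and there are no triangles. This proves the claim.

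To test the condition, enumerate $x$, $x'$ and their two pairs of neighbors. Delete $x$ and $x'$, the groups linked to $x$ other than its pair, and the groups linked to $x'$ other than its pair. Then check whether both pairs survive and lie in one component. There are $O(g^6)$ choices, each taking time $O(g^2)$. ∎

**Remark 1.** Quantization also fails for undirected networks. If $X$ is invertible and $\kappa(X)\ne1$, the Sherman–Morrison formula shows that $\mathbf 1\mathbf 1^T-X$ is invertible, with

$$\kappa(\mathbf 1\mathbf 1^T-X)=\frac{\kappa(X)}{\kappa(X)-1}.\tag{3}$$

The loopless complete graph on $n+1$ vertices has $\kappa=1+1/n$. If $Z$ is the matrix of a double cycle, the graph with matrix $\left(\begin{smallmatrix}0&Z\\Z^T&0\end{smallmatrix}\right)$ has $\kappa=-2$.

Given a rational $\rho>0$, write $1/(1+\rho)=2k/n$. Let $X$ be the disjoint union of $2k$ copies of the first graph and $k$ of the second. Then $\mathbf 1\mathbf 1^T-X$ is an undirected network with loops and $\kappa=-1/\rho$. Its symmetric total split has price $\rho M$. So the price $M$ reported in the last example of Soeiro and Pinto (2021) depends on the network, and every positive rational multiple of it occurs.

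### 3.2 (ii) NE solutions

The small quality gap in Theorem 1(e) can be removed under either of two conditions.

**Proposition 1.** *Let $S$ be a set of groups in a hierarchy. Suppose that either*

1. *$S$ is a double cycle and no group outside $S$ is linked to all of $S$; or*
2. *$S$ minimizes $\chi$ among all sets of groups, and $\chi(S)\le-3$.*

*Then, for some sizes, the unweighted game with $\boldsymbol\tau=\mathbf 0$ has a continuous SPE+ in which exactly the groups of $S$ split.*

*Proof.* Let $c\equiv-\chi(S)$. As in Theorem 1, it suffices to find $\mathbf y$ and a price difference $\delta$ such that $h_i\equiv(Z\mathbf y)_i-\delta$ satisfies

$$h_i=0\ \ (i\in S),\qquad y_ih_i>0\ \ (i\notin S),\qquad \delta=\frac2c\sum_iy_i .$$

One then takes $m_i=|y_i|$ outside $S$ and $m_i>|y_i|$ on $S$.

For $w\notin S$, let $S_{\prec w}$ and $S_{\succ w}$ be the groups of $S$ below and above $w$. Put $\lambda_w\equiv1-\chi(S_{\prec w})$ and $\mu_w\equiv1-\chi(S_{\succ w})$. The equations on $S$ read

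$$Z_S\mathbf y_S=\delta\mathbf 1-\sum_{w\notin S}y_w\mathbf 1_{S_{\prec w}}.$$

By Lemma 1(1), they give $\sum_iy_i=-c\delta+\sum_{w\notin S}\lambda_wy_w$. The condition on $\delta$ therefore becomes

$$\sum_{w\notin S}\lambda_wy_w=\tfrac32c\,\delta.\tag{4}$$

If all $\lambda_w$ vanish, take $\delta=0$ and choose $\mathbf y$ as in the proof of Theorem 1. Otherwise take $\delta=1$, list the groups from the top down, and let $w$ be the last group outside $S$ with $\lambda_w\ne0$. Fix a small $\eta>0$ and proceed along the list:

- For $i\in S$, solve $h_i=0$.
- For $i\notin S$ other than $w$, take $y_i=\pm\eta$ with the sign of $\sum_{l\succ i}y_l-1$, using either sign if this is zero. Then $y_ih_i>0$.
- For $w$, solve (4), which involves no later group. This gives $y_w=3c/(2\lambda_w)+O(\eta)$.

It remains to check that $y_wh_w>0$. On $U=S_{\succ w}$ we have $Z_U\mathbf y_U=\mathbf 1+O(\eta)$, so these coordinates sum to $\chi(U)+O(\eta)$. Hence $h_w=y_w-\mu_w+O(\eta)$, and

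$$\frac{h_w}{y_w}=1-\frac{2\lambda_w\mu_w}{3c}+O(\eta).$$

Let $S_w\equiv S_{\prec w}\cup S_{\succ w}$. Its chains are the unions of a chain from each part, either possibly empty. So $\lambda_w\mu_w=1-\chi(S_w)$.

In case 1, $S_w$ is a proper subset of a double cycle, so $\lambda_w\mu_w\le1<3c/2$. In case 2, $\lambda_w\mu_w\le1+c<3c/2$. Either way, the ratio is positive for small $\eta$. ∎

**Example 5 (A universal leader).** Some condition is needed. Place one group $w$ above the five-group hierarchy of the introduction. Every set containing $w$ has $\chi=1$, so the only realizable splitting set consists of the original five groups. With $\boldsymbol\tau=\mathbf 0$, equation (4) gives $2y_w=3\delta/2$. Then $h_w=y_w-\delta=-y_w/3$, which has the wrong sign. So no choice of sizes gives a continuous SPE+ at a stable split, although an arbitrarily small quality gap does for suitable sizes.

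**Remark 2.** With suitable sizes, the outcomes in Theorem 1(e) and Proposition 1 also resist large price deviations. Let one splitting group $s$ grow, and normalize $M=1$, so that $m_s=1-\eta$. Prices are then $1/c+O(\eta)$, profits are $1/(2c)+O(\eta)$, and $\tau=O(\eta)$.

After a deviation by $a$ outside the domain of its local selection, assign groups from the top down. Send a whole group to $b$ if that is a best response for its members, and to $a$ otherwise. This is an NE because own-group effects are positive.

If $p_a>p_b+|\tau|$, firm $a$ sells nothing. At lower prices it either loses $s$ and sells at most $\eta$, or wins $s$, which requires $p_a\le p_b-1+O(\eta)\le O(\eta)$. Its profit is $O(\eta)$ in all cases, and the same holds for $b$. For small $\eta$, the outcome is thus subgame perfect in the usual global sense.

## 4 Conclusion

In a hierarchy with attenuated effects, the possibility of a continuous SPE+ is a property of the order alone. It requires a double cycle, and a double cycle is enough once sizes and a small quality gap are chosen appropriately. Unless P = NP, no polynomial-time criterion for realizable splits exists for undirected networks, or for acyclic ones.

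Two matters remain open. Proposition 1 and Example 5 do not fully classify the hierarchies that need no differentiation at all. Our existence results for partial splits also choose the group sizes, so they do not decide existence when sizes and brand preferences are both prescribed. The non-existence result has neither limitation.

## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* (1) Write $Z_S=I+N$. The matrix $N$ is nilpotent, so $Z_S^{-1}=\sum_k(-N)^k$. The entry $(N^k)_{il}$ counts chains of $k+1$ groups with bottom $i$ and top $l$. A chain has its bottom in $U$ and its top in $V$ exactly when it lies in $U\cap V$.

(2) We have $J_S=\operatorname{diag}(\alpha_i)\,Z_S\operatorname{diag}(\beta_im_i)$. This is invertible, and

$$K_S=\sum_{i,l\in S}\beta_i^{-1}(Z_S^{-1})_{il}\,\alpha_l^{-1}.$$

Write $\beta_i^{-1}=\int_0^\infty\mathbf 1[t\beta_i<1]\,dt$ and $\alpha_l^{-1}=\int_0^\infty\mathbf 1[s\alpha_l<1]\,ds$. By attenuation, $\{i:t\beta_i<1\}$ is closed upwards and $\{l:s\alpha_l<1\}$ is closed downwards. Now apply (1) under the integral.

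(3) Let $\boldsymbol\sigma^n$ be the selection of firm $a$ at the prices $p_a^*+\varepsilon_n$, where $\varepsilon_n\downarrow0$. Then $\boldsymbol\sigma^n\to\boldsymbol\sigma^*$. Pass to a subsequence on which the splitting set $S'$ and all coordinates outside it are constant. Those coordinates agree with $\boldsymbol\sigma^*$.

If $S'$ were empty, demand would be unchanged and the price increase would be profitable. So $S'\neq\emptyset$. For $i\in S'$ we have $v_i(\boldsymbol\sigma^n)=\Delta p^*+\varepsilon_n$, and in the limit $v_i(\boldsymbol\sigma^*)=\Delta p^*$. Since $J_{S'}$ is invertible at $\boldsymbol\sigma^*$,

$$\boldsymbol\sigma^n_{S'}-\boldsymbol\sigma^*_{S'}=\varepsilon_nJ_{S'}^{-1}\mathbf 1+o(\varepsilon_n).$$

The profit of $a$ therefore changes by $\varepsilon_n\big(D_a+p_a^*K_{S'}(\boldsymbol\sigma^*)\big)+o(\varepsilon_n)$. This cannot be positive, and $D_a>0$. Hence $K_{S'}(\boldsymbol\sigma^*)<0$. ∎

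*Proof of Lemma 2.* Let the double cycle have $n$ groups, $n+c$ links and minimum degree $d$. By minimality it is connected and $d\ge2$. Deleting a group of degree $d$ leaves no more links than groups, so $c\le d-1$.

The graph is bipartite, so $n\ge2d$. Hence $c\ge n(d-2)/2\ge d(d-2)$. The two bounds force $d=2$ and $c=1$.

The degrees thus exceed two by a total of two. There is either one vertex of degree four or two of degree three, which gives the three stated shapes. ∎

## Appendix B. Proof of Theorem 2, part 2

The problem is in NP for all matrices, with the set $S$ as certificate. For hardness, we first build a loopless graph and then take its complement.

A graph $F$ is *nonsingular* if its adjacency matrix $A_F$ is. For vertex weights $\omega$ put $\kappa(F,\omega)\equiv\omega^TA_F^{-1}\omega$, and let $\kappa(F)\equiv\kappa(F,\mathbf 1)$. These quantities are additive over components, and are zero for the empty graph.

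**Three facts.** The first is a variant of the alternating-path formula for inverses of trees (Godsil, 1985).

**(F1)** *Let $T$ be a nonsingular bipartite graph with sides $X,Y$. Suppose all degrees in $Y$ are at most two and all cycle lengths are divisible by four. Then, for $u\in X$, column $u$ of $A_T^{-1}$ equals $+1,-1,+1,\dots$ on the $Y$-vertices of a path starting at $u$, and is zero elsewhere.*

To see this, assume $T$ is connected. Nonsingularity gives $|X|=|Y|$. If all degrees in $Y$ were two, the cycle condition would let us sign $X$ so that each $y\in Y$ has neighbors of opposite signs. That would be a kernel vector. So $T$ has at most $2|Y|-1$ edges, and is a tree with exactly one leaf in $Y$. The matrix $A_T$ sends the alternating vector along the path from $u$ to that leaf to the unit vector at $u$, which proves (F1).

Consequently, the entries of $A_T^{-1}$ lie in $\{0,\pm1\}$ and vanish within each side, and $\kappa(T)$ is a nonnegative even integer. This applies to every nonsingular *spider*, that is, a tree with at most one vertex of degree above two.

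**(F2)** *Suppose four vertices form an induced path whose only other edges are at most one at each end, leading to distinct nonadjacent vertices. Delete the four, and join the two outer neighbors if both exist. This preserves singularity and nonsingularity, and lowers $\kappa$ by 2.*

This is a Schur complement. The inverse matrix of the four-vertex path has zero diagonal, entry $-1$ between the ends, and row sums $(0,1,1,0)$.

**(F3)** *Let $x$ be a leaf with neighbor $u$. Then $F$ is nonsingular exactly when $F-x-u$ is, and*

$$\kappa(F,\omega)=2\omega_x\omega_u+\kappa(F-x-u,\omega'),$$

*where $\omega'$ is $\omega$ lowered by $\omega_x$ at the other neighbors of $u$.*

This is the Schur complement of the edge $xu$.

**Construction.** Let $H$ be a graph with $n$ vertices, minimum degree at least two, and a marked vertex $z$. It is NP-complete to decide whether $H$ has a Hamiltonian path starting at $z$. Indeed, one can add a universal vertex $z$ to an instance of Hamiltonian Path without isolated vertices (Garey and Johnson, 1979).

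Form the *core* by replacing each edge $uw$ of $H$ with a path $u,y_{uw},x_{uw},y_{wu},w$, and adding a path $t,y_0,z$. The vertex $t$ and all the $y_{uw}$ are called *hubs*.

Let $F_0$ be the core with eight new vertices on each edge, and let $N$ be its number of vertices. Its nonsingular induced subgraphs satisfy (F1), with $t\in X$ and the other hubs in $Y$. Put

$$R\equiv13nN^2,\qquad L\equiv3N^2R,\qquad L_0\equiv L+(n-1)R^2 .$$

To obtain $F$, replace each core edge with a *strand* having $8+4L$ interior vertices, except that the strand $ty_0$ has $8+4L_0$. Then attach to each hub $R$ pendant paths of two vertices.

**An estimate.** Let $F'$ be a connected nonsingular induced subgraph of $F$. If it contains no whole strand, ends included, then it is a spider and $\kappa(F')$ is a nonnegative even integer.

Otherwise, $F'$ meets each strand either wholly or in segments starting at its ends. Use (F2) to reduce whole strands to eight interior vertices, and partial segments to at most three. Let $k$ be the number of applications.

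Next apply (F3) to the tip of each whole pendant path. Each application contributes 2 and lowers the weight of its hub by 1. Let $r_u\le R$ be the number of these applications at hub $u$.

At most one vertex of the pendant paths now remains at each hub, since two would give equal rows. Apply (F3) to it. This contributes $2(1-r_u)$, deletes the hub, and gives its remaining neighbors weight 0. In total, each hub contributes between $0$ and $2R$.

What remains is a nonsingular induced subgraph $T$ of $F_0$ with weights $\omega^0-r$. Here $\omega^0$ is a 0/1 vector and $r$ is supported on the surviving hubs. Expanding $\kappa(T,\omega^0-r)$ and using (F1), we see that $\kappa(F')$ is an even integer and

$$\kappa(F')=2k+2r_t\sum_{y}r_y\,(A_T^{-1})_{ty}+e,\qquad |e|\le N^2+2N^2R+2NR\le2L.\tag{5}$$

The sum runs over the surviving hubs other than $t$, and that term is absent if $t\notin T$.

Column $t$ of $A_T^{-1}$ is supported on a path from $t$. The vertices of $H$ on it form a path in $H$ starting at $z$. A hub by which it leaves a vertex of $H$ lies at distance $27$ modulo $36$ from $t$, and has entry $-1$. Its other hubs in $Y$ lie at distance $9$ modulo $36$, and have entry $+1$.

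**If there is no Hamiltonian path from $z$.** At most $n-1$ hubs have entry $-1$. If $F'$ contains the whole strand $ty_0$, then (5) gives

$$\kappa(F')\ge2L_0-2(n-1)R^2-2L=0.$$

If it contains only other whole strands, then $t\notin F'$ by connectedness, and $\kappa(F')\ge2L-2L=0$. So every nonsingular induced subgraph of $F$ has a nonnegative even $\kappa$.

**If there is one.** Start at $t$ and follow the Hamiltonian path through $F$. From its last vertex, continue along an unused strand to one more hub. Add all pendant paths at $t$ and at the $n$ hubs by which the path leaves vertices of $H$.

This induced subgraph $F'$ reduces to a path with an even number of vertices, so it is nonsingular. It has $k=L_0+(4n-2)L$, and the middle term of (5) is $-2nR^2$. Hence

$$-2R^2\le\kappa(F')\le-2R^2+8nL<0.$$

**The network.** Let $B$ be the disjoint union of $F$, a 5-cycle and $R^2$ isolated edges. Put $A\equiv\mathbf 1\mathbf 1^T-A_B$, a symmetric 0/1 matrix with unit diagonal. Applying (3) in both directions, a set $S$ is realizable for $A$ exactly when $B[S]$ is nonsingular and $0<\kappa(B[S])<1$.

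An edge has $\kappa=2$. The 5-cycle has $\kappa=5/2$, and its proper induced subgraphs are unions of paths. Without a Hamiltonian path from $z$, every component of a nonsingular $B[S]$ thus contributes $0$ or at least $2$, and no set is realizable.

With such a path, take $F'$, enough isolated edges to bring $\kappa$ to $-2$, and the 5-cycle. The total is $1/2$, so this set is realizable. The construction has polynomial size. ∎

## Appendix C. Proof of Theorem 2, part 3

Ignore the loops. The expansion used in Lemma 1(1) shows that, for an acyclic network, $\kappa(A_S)$ is the sum of $(-1)^{\text{length}}$ over all directed paths in $S$, single vertices included. We reduce from Simple Max Cut (Garey and Johnson, 1979): given a graph $H$ with $m$ edges and an integer $1\le k\le m$, is there a cut with at least $k$ edges?

**Construction.** The core has vertices $s,o,t$ and one vertex for each vertex and each edge of $H$. Its arcs carry signs:

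- for each vertex $u$, two arcs $s\to u$ of opposite signs;
- for each edge $e=uw$, a positive arc $u\to e$, a negative arc $w\to e$, and two arcs $e\to o$ of opposite signs;
- one negative arc $o\to t$.

Form $F_0$ by replacing positive arcs with directed strands of length 4, and negative arcs with strands of length 5. Let $N$ be the number of directed paths in $F_0$. It is polynomial, since their lengths are at most 20. Put

$$R\equiv5N(N+2)+1,\qquad L\equiv5RN,\qquad L_0\equiv L+(m+k-1)R^2.$$

To obtain $F$, lengthen the strand $ot$ by $2L_0$ and every other strand by $2L$. Then add $R$ leaves with an arc into $s$, and $R$ leaves with an arc from $t$.

**An estimate.** Let $F'$ be a weakly connected induced subgraph of $F$. Suppose first that it has no whole strand. Then it is a directed path, or a single core vertex with directed legs. A directed path on $j$ vertices has $\kappa=\lceil j/2\rceil$. If $p$ incoming and $q$ outgoing legs have an odd number of vertices, the paths containing the center contribute $(1-p)(1-q)$. The legs contribute at least $p+q$. So $\kappa(F')>0$.

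Now suppose $F'$ has a whole strand. Delete two consecutive interior vertices of a strand, joining their outer neighbors if both are present. This lowers $\kappa$ by 1. Indeed, paths within the pair contribute 1, paths with exactly one end in the pair cancel, and paths passing through keep their parity.

Repeat this until whole strands have their lengths in $F_0$ and partial segments have at most one interior vertex. Say it takes $j$ steps. In the reduced graph, at most $2R+(2R+1)N\le L$ paths fail to run from an added leaf at $s$ to an added leaf at $t$. Hence

$$|\kappa(F')-j+r_sr_t\Phi|\le L.\tag{6}$$

Here $r_s,r_t\le R$ count the added leaves in $F'$. The number $\Phi$ is zero if the strand $ot$ is not whole. Otherwise it is the signed count of paths from $s$ to $o$:

$$\Phi=\sum_{e=uw}\epsilon_e(\theta_{ue}x_u-\theta_{we}x_w).$$

In this sum, $x_u\in\{0,\pm1\}$ and $\epsilon_e\in\{0,\pm1\}$ are the total signs of the whole strands $s\to u$ and $e\to o$. The factor $\theta_{ue}\in\{0,1\}$ records whether the strand $u\to e$ is whole.

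Each term is at most 2, with equality only if $x_u=-x_w\ne0$. So $\Phi$ is at most $m$ plus the size of a maximum cut.

This bound is attained. Choose one strand $s\to u$ according to the side of $u$. Keep both strands into each cut edge and one strand into each other edge. Then keep the strand $e\to o$ that makes the term positive.

**If no cut has $k$ edges.** When the strand $ot$ is whole, (6) gives $\kappa(F')\ge L_0-(m+k-1)R^2-L=0$. Otherwise it gives $\kappa(F')\ge L-L=0$. By additivity over components, no split is realizable.

**If some cut has at least $k$ edges.** Take the strands just described, the strand $ot$ and all added leaves. There are at most $N$ strands, so

$$\kappa(F')\le L_0+NL-(m+k)R^2+L=(N+2)L-R^2<0 .$$

This set is realizable, and the construction has polynomial size. ∎
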